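\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{protocol}{Protocol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\reach}{\rightsquigarrow}

\begin{document}

\title{A Square-Root Law for Dynamic Max-Consensus on Switching Digraphs of Unknown Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast anonymous agents can track the maximum of time-varying signals when the links may change at every step and neither the dynamic diameter $\delta$ nor the rate of change $\Pi$ of the signals is known. The graph is strongly connected at every step and evolves independently of the agents' random draws. The agents share a time index and a loose bound $N$ on their number $n$. We give a randomized protocol that, from any state and with high probability, reaches a tracking error of at most $5\delta\Pi$ on a fixed set of agents. With messages of $\tilde O(p)$ scalars it converges in $\tilde O(\delta+\sqrt{n\delta/p})$ steps, where $\tilde O$ hides powers of $\log N$. Up to such factors this time is optimal among all protocols with bounded messages on digraphs, and among protocols that use only componentwise maxima on undirected graphs. The protocol also estimates the network size. It tolerates arrivals and departures at any prescribed rate below one per step, and then tracks the maximum up to the signals of agents that recently joined or left. At rate one, no protocol that is reliable on closed networks converges in sublinear time, whatever the message size.
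\end{abstract}

\section{Introduction}

In dynamic max-consensus every agent measures a time-varying signal and has to follow the largest signal in the network. Learning a large value is easy, because it suffices to forward it. The difficulty lies in forgetting one. An agent that stops hearing from the holder of the maximum must decide whether the holder has left or has merely become distant.

Deplano, Franceschelli and Giua~\cite{DFG} settle this question through prior knowledge. Their approximate protocol (ADMC) lets estimates decay at a rate $\alpha$ that must exceed the rate of change $\Pi$ of the signals, and it has a steady-state error. Their exact protocol (EDMC) waits for $\Delta$ steps, where $\Delta$ is a known bound on the diameter. Both are analyzed under a dwell time between changes of the graph. We ask what exactness costs when $\Pi$ and the diameter are unknown and the graph never stops changing.

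\textbf{Literature review.} On a fixed graph the maximum can be tracked with pointers~\cite{HOT} or with adaptive gains~\cite{DFG2,Lippi}. Open networks with gossip interactions are treated in~\cite{AHH}. For anonymous switching networks, the self-stabilizing protocol of~\cite{DV} takes time linear in $n$ and in the amount of corrupted memory, and the protocol of~\cite{PD} reacts to the disappearance of a signal in $O(n)$ steps.

The one-shot problem, in which properly initialized agents compute a maximum and know when they are done, is closely related. With identifiers and large messages, agents can test whether everybody has been heard~\cite{KLO,MCS}. With $B$-bit messages, Kuhn and Oshman~\cite{KO} showed that a \emph{fixed} digraph of unknown diameter $\delta$ requires $\tilde\Theta(\delta+\sqrt{n/B})$ steps. For undirected switching networks, polynomial lower bounds are known when an agent cannot send and receive in the same step~\cite{YZJ,JYZ}. Sublinear protocols for undirected $T$-interval connected networks were given in~\cite{JY} for large $T$ and in~\cite{Hou} for constant $T$. These assume a fixed set of agents.

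\textbf{Main contribution.} We consider synchronous networks that are strongly connected at every step and evolve independently of the agents' random draws. The agents know the time index and a loose bound $N$ on the size. We prove the following.
\begin{itemize}
\item A randomized protocol attains error $O(\delta\Pi)$ after $\tilde O(\delta+\sqrt{n\delta/p})$ steps from any state, with messages of $\tilde O(p)$ scalars. It needs no dwell time. It tolerates any prescribed churn rate below one event per step, up to the signals of agents that recently joined or left (Theorem~\ref{th:track}).
\item This time is optimal up to powers of $\log N$. On digraphs this holds for all protocols with bounded messages (Theorem~\ref{th:dir}). On undirected graphs it holds for protocols that use only componentwise maxima, a class that contains the max-consensus and size estimation protocols of~\cite{DFG} (Theorem~\ref{th:undir}).
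\item At churn rate one, linear time is necessary even with unlimited messages (Theorem~\ref{th:hyp}).
\item The network size can be estimated under the same hypotheses (Theorem~\ref{th:size}).
\end{itemize}
A by-product is an $O(\sqrt{n\delta}\log^3N)$ bound for the one-shot problem with $O(\log N)$-bit messages (Corollary~\ref{co:stop}). We know of no earlier bound of this order for graphs that may change completely at every step.

Several ingredients are borrowed. The growth of causal neighborhoods is the basic tool of~\cite{KLO,MCS}. Sampling agents to test for completion, and the reduction from set disjointness through long paths, come from~\cite{KO}. Floods of guessed length followed by a consistency check also appear in~\cite{OneBit}. The size estimator is, up to normalization, that of~\cite{VPS,DFG}.

\section{Open Switching Networks}

At time $k\in\mathbb N$ the network is a digraph $\mathcal G_k=(V_k,E_k)$ with a self-loop at every node, and $n_k=|V_k|$. Undirected graphs are the symmetric case. Each agent is present during one interval of time, so an agent that returns counts as a new one. Agent $i\in V_k$ has an input $u^i_k\in\mathbb R$ and an output $x^i_k$. We write $\bar u_k=\max_{i\in V_k}u^i_k$.

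In step $k$ each agent broadcasts one message, and $i$ receives the message of $j$ if $(j,i)\in E_k$. The sender is not told who receives it, or how many do. The agents then update their states. Those in $V_k\setminus V_{k+1}$ leave without notice, and those in $V_{k+1}\setminus V_k$ arrive with a blank state. Arrivals and departures are called \emph{events}. The network is \emph{closed} on an interval without events. All agents run the same rule, with independent random draws.

We write $(j,s)\reach(i,k)$ if there are agents $j_t\in V_t$, $s\le t\le k$, with $j_s=j$, $j_k=i$ and $(j_t,j_{t+1})\in E_t$ for $s\le t<k$.

A register is \emph{flooded} if at each step every agent replaces its value with the maximum over its in-neighbors. Arriving agents start with $-\infty$. Suppose that all agents reset a flooded register at time $s$. Its value at $(i,k)$ is then the largest value loaded into it at any $(j,t)\reach(i,k)$ with $t\ge s$.

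A protocol is \emph{max-type of dimension $d$} if its messages lie in $(\mathbb R\cup\{-\infty\})^d$ and an agent uses only the componentwise maximum of the messages that it receives. Memory, precision and local computation are unrestricted. ADMC and EDMC are max-type, with $d=1$ and $d=\Delta+1$.

\section{Problem Statement}

The next two assumptions hold throughout, except where one is explicitly relaxed.

\begin{assumption}\label{as:net}
Every $\mathcal G_k$ is strongly connected. The graphs and the inputs do not depend on the agents' random draws.
\end{assumption}

\begin{assumption}\label{as:know}
The agents know the time index $k$ and an integer $N\ge2$ with $n_k\le N$ for all $k$.
\end{assumption}

The bound $N$ enters our estimates only through $\log N$. In a closed network the common index can be dispensed with. A counter updated to one plus the maximum over the in-neighbors becomes common within one dynamic diameter, and can then be used in place of $k$.

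Fix a design margin $\gamma\in(0,1]$. The following notion replaces the dwell time.

\begin{definition}\label{de:reg}
The network has \emph{dynamic diameter at most $\delta$} on an interval if $(j,s)\reach(i,s+\delta)$ for every subinterval $[s,s+\delta]$ and all $i,j\in V_s\cap V_{s+\delta}$. For integers $1\le\delta\le n\le N$, the interval is \emph{$(n,\delta)$-regular} if, in addition, $n_t\le n$ on it and any $\ell$ consecutive steps of it contain at most $(1-\gamma)\ell+\delta$ events.
\end{definition}

In a closed network a flood gains at least one agent per step. Hence every interval of a closed network of $n$ agents is $(n,n)$-regular.

\begin{problem}\label{pr:main}
Design a protocol that does not know $n$, $\delta$ or $\Pi$ and that, from any state, tracks the maximum with error $O(\delta\Pi)$ at the end of every sufficiently long $(n,\delta)$-regular interval. Signals of agents that join or leave within the interval may be counted or ignored. Determine how long the interval has to be.
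\end{problem}

For the lower bounds we ask much less of a protocol.

\begin{definition}\label{de:conv}
Consider networks that start with $n$ agents and have no arrivals. One agent $\sigma$ has constant input $1$ and the others have constant input $0$. A protocol is \emph{right at time $k$} if $\Pr(|x^i_k-\bar u_k|<1/2)\ge0.9$ for each $i\in V_k$.

It is \emph{reliable} if there is a time $k_0=k_0(n)\ge1$ such that, on every such network that is closed, it is right at all $k\ge k_0$.

Its \emph{convergence time} $T^c(n,\delta)$ is the least $T\ge1$ with the following property. If, from some time $k_1$ on, $\sigma$ is absent and the network is closed with dynamic diameter at most $\delta$, then the protocol is right at all $k\ge k_1+T$.
\end{definition}

\section{Dynamic Max-Consensus Protocol}

\subsection{Certifying That Everybody Has Been Heard}

Fix an interval $[a,b]$ and an agent $i\in V_a\cap V_b$, and let
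\[
C_t=\{j\in V_t:(j,t)\reach(i,b)\},\qquad a\le t\le b.
\]
The interval is \emph{complete for $i$} if $V_a\cap V_b\subseteq C_a$. An agent is \emph{lost at step $t$} if it lies in $C_t\setminus C_{t+1}$. Because of the self-loops,
\begin{equation}\label{eq:mono}
j\in C_{t'},\quad j\in V_t,\quad t\le t'\quad\Longrightarrow\quad j\in C_t .
\end{equation}
In particular, an agent is lost at most once.

\begin{lemma}\label{le:lost}
If $[a,b]$ is not complete for $i$, then some agent is lost at every step $t=a,\dots,b-1$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:mono}, an agent of $(V_a\cap V_b)\setminus C_a$ belongs to no $C_t$. So $U=C_{t+1}\cap V_t$ is a proper subset of $V_t$, and it contains $i$. By strong connectivity, some $j\in V_t\setminus U$ has an edge into $U$. This $j$ is lost at step $t$.
\end{IEEEproof}

Hiding one agent therefore looks, to $i$, like the loss of at least one agent per step. If fewer agents than that really come and go, the two situations can be told apart by counting a random sample twice. Protocol~\ref{pro:test} does so. The sample is too large for one message, so it is enumerated in slots of a guessed length $h$. A checksum guards against a guess that is too small.

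The parameters are a failure probability $\varepsilon\in(0,0.1]$ and a number $p\in\{1,\dots,N\}$ of flooded registers, called \emph{lanes}. For a sufficiently large absolute constant $c_0$, put
\[
\Lambda=\Big\lceil c_0\gamma^{-2}\ln\frac{N}{\gamma\varepsilon}\Big\rceil .
\]
There is one test for each pair $(h,m)$ of powers of two with $1\le h\le2N$ and $\Lambda\le m\le2N\Lambda$. For this test let
\[
R=hm,\qquad W=32\Lambda R .
\]
Time is divided into consecutive \emph{epochs} $[a,b]$ of length $W+2R$. The agents of $V_a$ are the \emph{founders} of the epoch, and those arriving later are its \emph{newcomers}. All variables of the test are reset at the start of each epoch. At a boundary, registers are read before they are reset.

\begin{protocol}[One epoch of test $(h,m)$]\label{pro:test}
\mbox{}
\begin{enumerate}
\item \emph{Tickets.} At time $a$, each founder takes a ticket in each lane independently with probability $q=\Lambda/(pW)$. A ticket is a pair (priority, tag) of independent uniform $\Lambda$-bit integers. Tickets are ordered lexicographically.
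\item \emph{Censuses.} A census is run on $[a,a+R]$ and again on $[b-R,b]$, with the same tickets. It consists of $m$ slots of $h$ steps. Each founder has a cursor for each lane, set to $+\infty$ when a census starts.

At the start of a slot all lanes are reset, and each founder loads those of its tickets that are below its cursor in their lane. At the end of the slot, a founder that reads a ticket below its cursor \emph{records} it and lowers the cursor to it. Let $g_1$ and $g_2$ be the total numbers of tickets that it records in the two censuses.
\item \emph{Check.} At time $a+R$ each founder computes the sum $f$, modulo $2^\Lambda$, of the tags that it has recorded. It sets $z=1$ if it has failed to record one of its own tickets, and $z=0$ otherwise. The vector $(f,-f,z)$ is flooded until time $b$.
\item \emph{Newcomers.} A vector of $\Lambda$ bits is flooded during the whole epoch. Founders load zeros. On arrival, a newcomer sets each bit to one independently with probability $1-e^{-1/W}$. Let $Z$ be the number of zeros read at time $b$.
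\item \emph{Verdict.} At time $b$ a founder \emph{accepts} if its check registers read $(f,-f,0)$ for its own $f$, if $Z>0$, and if
\begin{equation}\label{eq:test}
\frac{g_1-g_2}{\Lambda}+\ln\frac{\Lambda}{Z}\le1-\frac\gamma2 .
\end{equation}
\end{enumerate}
\end{protocol}

The two terms in \eqref{eq:test} estimate the numbers of lost founders and of newcomers, each divided by $W$. Put
\[
\eta=\gamma/16,\qquad\varepsilon_0=6e^{-\eta^2\Lambda/3}.
\]

\begin{lemma}[Soundness]\label{le:sound}
If an epoch is not complete for $i$, then $i$ accepts it with probability at most $\varepsilon_0$. No regularity is required.
\end{lemma}

\begin{lemma}[Acceptance]\label{le:acc}
Let an epoch $[a,b]$ be $(n,\delta)$-regular, with $h\ge\delta$ and $m^2\ge n/(ph)$. Then each $i\in V_a\cap V_b$ accepts it with probability at least $1/2$. If the epoch has no events, the probability is at least $1-\varepsilon_0$.
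\end{lemma}

Both lemmas are proved in the Appendix.

\subsection{Tracking the Maximum}

Define
\begin{equation}\label{eq:L}
L(n,\delta)=544\,\Lambda^2\Big(\Lambda\delta+\big\lceil\sqrt{n\delta/p}\,\big\rceil\Big)
\end{equation}
and $\bar r=\lceil\log_2L(N,N)\rceil$.

\begin{protocol}[Certified Dynamic Max-Consensus, CDMC]\label{pro:cdmc}
\mbox{}
\begin{enumerate}
\item All tests run in parallel. Each agent keeps a \emph{certified time} $\theta$, equal to $0$ on arrival. At every time $k$ it sets $\theta\gets\min\{\theta,k\}$. When it accepts an epoch $[a,b]$, it sets $\theta\gets\max\{\theta,a\}$.
\item For $r=0,\dots,\bar r$, a \emph{window} of level $r$ is opened at every multiple $s$ of $2^r$ and kept for $2^{r+1}$ steps. It has two flooded registers $Y$ and $S$, with initial values $-\infty$ and $0$. At each time $t\ge s$, agent $j$ merges $u^j_t$ into $Y$ by taking the maximum. If $t>s$ and $j\in V_{t-1}$, it likewise merges $|u^j_t-u^j_{t-1}|$ into $S$.
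\item At time $k$, let $Y_r$ and $S_r$ be the registers of the level-$r$ window opened at $s_r=2^r(\lfloor k/2^r\rfloor-1)$. Let $\rho$ be the least $r$ with $2^r\ge k-\theta$, or $\bar r$ if there is none. The output is
\begin{equation}\label{eq:out}
x^i_k=\max_{0\le r\le\rho}\big\{Y_r-(k-s_r)S_\rho\big\}.
\end{equation}
If a register needed here is not yet defined, the output is $u^i_k$.
\end{enumerate}
\end{protocol}

Rule \eqref{eq:out} discounts old values linearly, as ADMC does. Here the discount rate is measured, and the tests decide how much of the past is used.

CDMC is max-type of dimension $O((p+\Lambda)\log^2(N\Lambda))$. For constant binary inputs its messages have $O(p\Lambda\log^2(N\Lambda))$ bits.

\begin{theorem}[CDMC Protocol: Tracking Error]\label{th:track}
Let Assumptions~\ref{as:net}--\ref{as:know} hold and let $L=L(n,\delta)$. Suppose that $[k-L,k]$ is $(n,\delta)$-regular and that on this interval every input changes by at most $\Pi$ per step. The states at time $k-L$ are arbitrary.

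Let $V^-$ be the set of agents present throughout the interval, and $V^+$ the set of those present at some time in it. For $j\in V^+$, let $t_j\le k$ be its last time of presence. Then each $i\in V^-$ satisfies, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:main}
\max_{j\in V^-}u^j_k-5\delta\Pi\;\le\;x^i_k\;\le\;\max_{j\in V^+}u^j_{t_j}+\delta\Pi .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{corollary}[CDMC Protocol: Steady-State Error]\label{co:ss}
If, in addition, the network is closed on $[k-L,k]$, then $|x^i_k-\bar u_k|\le5\delta\Pi$ with probability at least $1-\varepsilon$. For constant inputs this means $x^i_k=\bar u_k$. In particular, CDMC is reliable and $T^c(n,\delta)\le L(n,\delta)$.
\end{corollary}
\begin{IEEEproof}
Both maxima in \eqref{eq:main} equal $\bar u_k$. For reliability take $k_0=L(n,n)$.
\end{IEEEproof}

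An error of order $\delta\Pi$ is unavoidable. On a fixed path with $\delta$ edges, the agent at one end has not seen the last $\delta$ increments of the signal at the other end.

\begin{corollary}[Stopping Rule]\label{co:stop}
Under Assumptions~\ref{as:net}--\ref{as:know}, consider a closed network of $n$ agents with dynamic diameter at most $\delta\le n$ and constant $O(\log N)$-bit inputs. There is a protocol with $O(\log N)$-bit messages, which knows neither $n$ nor $\delta$, with the following property. With probability at least $1-1/N$, every agent irrevocably declares the correct maximum within $O(\sqrt{n\delta}\log^3N)$ steps.
\end{corollary}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Lower Bounds on the Convergence Time}

In this section $c>0$ is an absolute constant. The protocols may know $n$ and may use unlimited memory. All proofs are in the Appendix.

\begin{theorem}[Digraphs, Arbitrary Protocols]\label{th:dir}
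Let $3\le\delta\le n$. Every reliable protocol with $B$-bit messages has
\[
T^c(n,\delta)\ge c\big(\delta+\sqrt{n\delta/B}\big).
\]
\end{theorem}

\begin{theorem}[Undirected Graphs, Max-Type Protocols]\label{th:undir}
Let $2\le\delta\le n$, and restrict Definition~\ref{de:conv} to undirected networks. Every reliable max-type protocol of dimension $d$ has
\[
T^c(n,\delta)\ge c\big(\delta+\sqrt{n\delta/d}\big).
\]
\end{theorem}

Take $\gamma$ constant and $\varepsilon=0.1$. Once $B$ or $d$ exceeds a fixed power of $\log N$, Corollary~\ref{co:ss} matches both bounds up to powers of $\log N$. Unlike in the bound of~\cite{KO} for fixed digraphs, the diameter appears under the square root.

The next result concerns two hypotheses of Theorem~\ref{th:track}: the margin $\gamma>0$, and the independence of the switching from the random draws.

\begin{theorem}[Role of the Hypotheses]\label{th:hyp}
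Restrict Definition~\ref{de:conv} to undirected networks.
\begin{enumerate}
\item[(i)] Consider a reliable protocol with unrestricted messages, and let $1\le T\le n-2$. There is a network that loses $\sigma$ at time $k_0$ and then, for $T$ steps, is a star with one departure per step, in which the following happens. Although all inputs have been $0$ since $k_0$, the output of the center at time $k_0+T$ exceeds $1/2$ with probability at least $0.9$.
\item[(ii)] Suppose that a max-type protocol of dimension $d$ is reliable even when the edges of each step may depend on the messages sent up to and including that step. Then $T^c(n,2)>(n-2)/(40d)$ for every even $n\ge4$.
\end{enumerate}
\end{theorem}

Thus, for $\delta=2$ and $N$ polynomial in $n$, a departed maximum can be forgotten in $\tilde O(\sqrt n)$ steps at every fixed churn rate below one. At rate one it takes $\Omega(n)$ steps.

\begin{table*}[t]
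\centering
\caption{Summary. The first two rows are the guarantees stated in~\cite{DFG} between two changes of the graph. The last row holds with probability $1-\varepsilon$ on closed intervals, under Assumptions~\ref{as:net}--\ref{as:know}.}
\begin{tabular}{@{}llllll@{}}
\toprule
 & Prior bound & Links & Tracking error & Steady-state error & Convergence time\\
\midrule
ADMC & $\alpha>\Pi$ & dwell time & $(\delta+1)\Pi+\alpha\delta$ & $\alpha\delta$ & depends on the initial state\\
EDMC & $\Delta\ge\delta$ & dwell time & $(\Delta+1)\Pi$ & $0$ & $\Delta$\\
CDMC & $N\ge n$ & may change at every step & $5\delta\Pi$ & $0$ & $\tilde O(\delta+\sqrt{n\delta/p})$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Dynamic Size Estimation}

The certified time also tells an agent when the estimator of~\cite{VPS,DFG} can be trusted. Add $M\ge3$ flooded registers to each window of Protocol~\ref{pro:cdmc}. Every agent loads into each of them one fresh uniform number in $(0,1)$, when the window is opened or when the agent arrives. Let $U_1,\dots,U_M$ be their values at $(i,k)$ in the level-$\rho$ window opened at $s_\rho$, and put
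\[
\hat n^i_k=\frac{M-1}{-\sum_{l=1}^M\ln U_l}.
\]

\begin{theorem}[Size Estimation]\label{th:size}
Under the hypotheses of Theorem~\ref{th:track} on the network, fix $i\in V^-$. With probability at least $1-\varepsilon$, the draws of the tests are such that, conditionally on them,
\[
\mathbb E[\hat n^i_k]=\nu,\qquad\operatorname{Var}[\hat n^i_k]=\frac{\nu^2}{M-2},
\]
where $|\nu-n_k|$ is at most the number of events in $[k-L,k]$.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The estimate is therefore conditionally unbiased on closed switching networks. Under continual churn its conditional bias is at most $L+\delta$.

\section{Conclusions}

On strongly connected digraphs that switch independently of the agents' random draws, dynamic max-consensus with zero steady-state error needs neither a dwell time nor a bound on the slope of the signals. A loose bound on the size replaces the bound on the diameter. With $B$-bit messages the convergence time is $\tilde\Theta(\delta+\sqrt{n\delta/B})$, and one event per step is the threshold for the churn that sublinear protocols can tolerate.

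One case is not settled here. On undirected graphs our square-root lower bound covers only max-type protocols. A protocol that processes messages individually can exploit the symmetry of the links, as averaging does, and we do not know whether it can be substantially faster.

\appendix

By Bernstein's inequality, a binomial variable $X$ of mean at most $\Lambda$ satisfies
\begin{equation}\label{eq:bern}
\Pr(|X-\mathbb EX|\ge\eta\Lambda)\le2e^{-\eta^2\Lambda/3}.
\end{equation}
Let $Q=O(\log^2(N\Lambda))$ be the number of tests. We have $e^{-\eta^2\Lambda/3}\le(\gamma\varepsilon/N)^{c_0/768}$, while $Q$ and $L(N,N)$ are bounded by fixed polynomials in $c_0$ and $N/(\gamma\varepsilon)$. We can therefore fix $c_0$ so that $\Lambda\ge1/\eta$ and
\begin{equation}\label{eq:const}
N^42^{-\Lambda}\le e^{-\eta^2\Lambda/3},\qquad NQ\,L(N,N)\,\varepsilon_0\le\varepsilon/2 .
\end{equation}

For a set $F$ of founders, let $\tau(F)$ be the number of tickets that they own. If $F$ depends only on the graphs, then $\tau(F)$ is binomial with mean $\Lambda|F|/W$. There are at most $Np\le N^2$ tickets, so their priorities are distinct except with probability $N^42^{-\Lambda}$.

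\begin{IEEEproof}[Proof of Lemma~\ref{le:sound}]
\emph{The check.} Condition on the owners and lanes of the tickets and on their priorities, and assume that the priorities are distinct. No comparison then depends on a tag. Identify each ticket by its owner and lane. The set $\mathcal T_j$ of tickets recorded in the first census by a founder $j\in V_{a+R}$ is now fixed, while the tags are still independent and uniform. If $\mathcal T_j\ne\mathcal T_i$, the two checksums agree with probability $2^{-\Lambda}$.

Hence, except with probability $(N^4+N)2^{-\Lambda}$, the priorities are distinct and every founder with the same checksum as $i$ has $\mathcal T_j=\mathcal T_i$. Assume this, and suppose that $i$ accepts.

The check vector of every founder $j\in C_{a+R}$ reaches $i$ by time $b$. So $j$ has the same checksum as $i$ and has $z=0$. All its tickets therefore lie in $\mathcal T_j=\mathcal T_i$, and
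\[
g_1\ge\tau(V_a\cap C_{a+R}).
\]
In the second census $i$ records no ticket twice. The owner of each recorded ticket lies in $C_t$ for some $t\ge b-R$, and hence in $C_{b-R}$ by \eqref{eq:mono}. Thus
\[
g_2\le\tau(V_a\cap C_{b-R}).
\]
By \eqref{eq:mono}, the second set of founders is contained in the first.

\emph{The lost agents.} Using Lemma~\ref{le:lost}, choose one agent lost at each of the $W$ steps $a+R,\dots,b-R-1$. These agents are distinct, and the choice depends only on the graphs. Let $F$ be the set of founders among them, and put $\varphi=1-|F|/W\in[0,1]$. Every agent of $F$ lies in $C_{a+R}\setminus C_{b-R}$, so
\[
g_1-g_2\ge\tau(F).
\]

The other $\varphi W$ chosen agents are newcomers. By \eqref{eq:mono}, the bits that they set on arrival reach $i$. Hence $Z\le Z'$, where $Z'$ counts the positions set by none of them. The variable $Z'$ is binomial with mean $\Lambda e^{-\varphi}$.

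By \eqref{eq:bern}, except with probability $4e^{-\eta^2\Lambda/3}$,
\[
\tau(F)\ge\Lambda(1-\varphi-\eta),\qquad Z'\le\Lambda(e^{-\varphi}+\eta).
\]
The second inequality gives $\ln(\Lambda/Z)\ge\varphi-\ln(1+e\eta)\ge\varphi-3\eta$. The left side of \eqref{eq:test} is then at least $1-4\eta=1-\gamma/4$, which contradicts acceptance. By \eqref{eq:const}, the exceptional probabilities sum to at most $\varepsilon_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:acc}]
We exclude three bad outcomes.
\begin{itemize}
\item Two priorities coincide. This has probability at most $N^42^{-\Lambda}$.
\item Some lane has more than $m$ tickets. Since $nq=n/(32phm)\le m/32$, this has probability at most $p(enq/m)^m\le N2^{-\Lambda}$.
\item An owner of a ticket leaves during a census. Since $\delta\le h\le R$, each census contains at most $2R$ events. So this has probability at most $4Rpq=1/8$.
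\end{itemize}

Suppose that none occurs, and consider one lane in one census. By induction on the slots, all founders that are present have the same cursor. Indeed, the largest ticket loaded in a slot, if any, has an owner who stays throughout the slot. Since $h\ge\delta$, this ticket reaches every founder present at the end of the slot, and all of them record it.

After $m$ slots, every founder still present has thus recorded all tickets of the founders present at the start of the census. It follows that all checksums agree and all flags $z$ vanish. Moreover $g_1-g_2\le\tau(D)$, where $D$ is the set of founders that leave during the epoch.

Let $\varphi W$ be the number of newcomers. By regularity and $3R/W\le\eta$,
\[
\frac{|D|}{W}+\varphi\le\frac{(1-\gamma)(W+2R)+\delta}{W}\le1-\gamma+\eta\le1 .
\]
We have $Z\ge Z''$, where $Z''$ counts the positions set by no newcomer and is binomial with mean $\Lambda e^{-\varphi}$. By \eqref{eq:bern}, except with probability $4e^{-\eta^2\Lambda/3}$,
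\[
\tau(D)\le\Lambda(|D|/W+\eta),\qquad Z''\ge\Lambda(e^{-\varphi}-\eta)>0 .
\]
Since $\eta\le1/16$, we get $\ln(\Lambda/Z)\le\varphi-\ln(1-e\eta)\le\varphi+4\eta$. The left side of \eqref{eq:test} is then at most $1-\gamma+6\eta<1-\gamma/2$, and $i$ accepts.

The total failure probability is at most $1/8+\varepsilon_0\le1/2$. If there are no events, the term $1/8$ is absent.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:track}]
\emph{The certified time.} Let $h^*$ be the least power of two with $h^*\ge\delta$. Let $m^*$ be the least power of two with $m^*\ge\max\{\Lambda,\sqrt{n/(ph^*)}\}$. Then $(h^*,m^*)$ is one of the tests, and
\begin{equation}\label{eq:Rstar}
R^*=h^*m^*\le4\big(\Lambda\delta+\sqrt{n\delta/p}\big).
\end{equation}
Its epochs have length at most $34\Lambda R^*\le L/(4\Lambda)$, so at least $\Lambda-1$ of them lie in $[k-L/4,k]$.

The verdict on an epoch that starts after $k-L$ depends only on the graphs and on the draws of that epoch. By Lemma~\ref{le:acc} and \eqref{eq:const}, $i$ rejects all of these $\Lambda-1$ epochs with probability at most $2^{1-\Lambda}\le\varepsilon/2$.

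At most $QL$ epochs of all tests lie in $[k-L/4,k]$. By Lemma~\ref{le:sound} and \eqref{eq:const}, the probability that $i$ accepts an incomplete one is at most $\varepsilon/2$.

The initial state contributes to $\theta$ a value at most $k-L$, and an accepted epoch contributes its starting time. So, with probability at least $1-\varepsilon$, the value of $\theta$ at time $k$ is the start of a complete epoch contained in $[k-L/4,k]$. We work on this event. It gives
\begin{equation}\label{eq:cert}
(j,\theta)\reach(i,k)\quad\text{for all }j\in V^- .
\end{equation}
For every $r$ we have $2^r\le k-s_r<2^{r+1}$, and also $2^\rho<2(k-\theta)\le L/2$. Therefore
\begin{equation}\label{eq:win}
k-L<s_\rho\le\theta,\qquad s_\rho\le s_r\quad(r\le\rho).
\end{equation}
All registers in \eqref{eq:out} were thus opened inside the regular interval, and $0\le S_\rho\le\Pi$.

\emph{Lower bound.} Fix $j\in V^-$. Let $r_\delta=\log_2h^*$ and $r=\min\{\rho,r_\delta\}$. There is a time $t\ge\max\{s_r,k-\delta\}$ with $(j,t)\reach(i,k)$. If $r=r_\delta$, take $t=k-\delta$ and use regularity. Otherwise $k-\theta\le2^\rho<\delta$, and we take $t=\theta$ and use \eqref{eq:cert}.

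Hence $Y_r\ge u^j_t\ge u^j_k-\delta\Pi$. Since $k-s_r<2^{r_\delta+1}<4\delta$, rule \eqref{eq:out} gives $x^i_k\ge u^j_k-5\delta\Pi$.

\emph{Upper bound.} Fix $r\le\rho$. Then $Y_r=u^j_t$ for some $j\in V^+$ and some $t\in[s_r,t_j]$. If $t\ge t_j-\delta$, then $Y_r\le u^j_{t_j}+\delta\Pi$.

Otherwise, consider any $t'$ with $t<t'\le t_j-\delta$. Both $i$ and $j$ are present on $[t',t'+\delta]$, so $(j,t')\reach(i,k)$ and $S_\rho\ge|u^j_{t'}-u^j_{t'-1}|$. There are at most $k-s_r$ such times $t'$. Summing over them gives
\[
Y_r-(k-s_r)S_\rho\le u^j_{t_j-\delta}\le u^j_{t_j}+\delta\Pi .
\]
Every term of \eqref{eq:out} therefore obeys the upper bound in \eqref{eq:main}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{co:stop}]
Take $\gamma=1$, $p=1$ and $\varepsilon=1/(10N)$, so that $\Lambda=O(\log N)$. Flood the inputs from time $0$. Alongside, run one epoch of each test, one after another, in nondecreasing order of $hm$. Messages have $O(\log N)$ bits. At its first acceptance an agent declares the value of its flooded register, and it continues to take part afterwards.

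By Lemmas~\ref{le:sound} and~\ref{le:acc}, except with probability $N(Q+1)\varepsilon_0\le\varepsilon$, no agent accepts an incomplete epoch and all agents accept test $(h^*,m^*)$. All declarations are then correct.

Each value of $hm$ is a power of two and is shared by $O(\log N)$ tests. So test $(h^*,m^*)$ ends by time $O(\Lambda R^*\log N)$. By \eqref{eq:Rstar} and $\delta\le\sqrt{n\delta}$, this is $O(\sqrt{n\delta}\log^3N)$.
\end{IEEEproof}

\medskip
The next three proofs share the following conventions. The graph is complete before the time $k_0$ of Definition~\ref{de:conv}. The following steps are numbered $t=1,\dots,T$, and afterwards the graph is complete again. Agent $\sigma$ either \emph{leaves}, meaning that it is absent from time $k_0$ on, or \emph{stays}. We examine the output, at time $k_0+T$, of an agent $o\ne\sigma$ called the hub.

\begin{IEEEproof}[Proof of Theorem~\ref{th:dir}]
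We use the set disjointness theorem~\cite{KS,Raz}. Two players hold sets $I,J\subseteq\{1,\dots,m\}$ and share random bits. For both to learn whether $I\cap J=\emptyset$, with error probability at most $0.1$ on every input, they must exchange at least $c'm$ bits. Here $c'>0$ is an absolute constant.

Let $T=T^c(n,\delta)$. Since $\delta+\sqrt{n\delta/B}\le2n$, we may assume $T<n/8$. Put
\[
w=\Big\lfloor\frac{\delta-1}2\Big\rfloor\ge\frac\delta4,\qquad m=\Big\lfloor\frac{n-4}T\Big\rfloor-2\ge\frac n{8T}.
\]

\emph{The network.} Besides $o$ and $\sigma$, take two agents $\alpha$ and $\beta$, and $m+2$ paths $v_{j,1},\dots,v_{j,T}$ indexed by $j\in\{1,\dots,m,\alpha,\beta\}$. At every step the following edges are present:
\begin{itemize}
\item from $o$ to every agent, and to $o$ from every agent not named above;
\item $v_{j,1}\to\cdots\to v_{j,T}\to o$, for every $j$;
\item $\alpha\to v_{\alpha,1}$ and $\beta\to v_{\beta,1}$.
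\end{itemize}
When $w$ divides $t$, the following edges are added:
\begin{itemize}
\item $\alpha\to o$ and $\beta\to o$;
\item to $\alpha$, from every agent of path $\alpha$ and of each path $j\in\{1,\dots,m\}\setminus I$;
\item to $\beta$, from every agent of path $\beta$ and of each path $j\in\{1,\dots,m\}\setminus J$.
\end{itemize}
If $I\cap J=\emptyset$, then $\sigma$ leaves. Otherwise it stays and has one outgoing edge, to $v_{j^*,1}$ for some $j^*\in I\cap J$. Every graph is strongly connected.

In the first case, information from any agent reaches $o$ within $2w$ steps, through $\alpha$ or $\beta$ if necessary, and reaches everybody one step later. The dynamic diameter is at most $2w+1\le\delta$. So the hub's output is below $1/2$ with probability at least $0.9$.

In the second case the network is closed. By reliability, the output is above $1/2$ with probability at least $0.9$.

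\emph{The simulation.} The players use their shared bits as the agents' draws, so both know all states at time $k_0$. Information entering a path at its first agent advances one position per step. Hence the messages of $v_{j,T}$ in steps $1,\dots,T$ are determined by the shared bits and the earlier messages of the hub. They do not depend on what $v_{j,1}$ receives from $\alpha$, $\beta$ or $\sigma$.

Path $j^*$ has no outgoing edge except $v_{j^*,T}\to o$. So deleting $\sigma$ affects no agent outside that path during these steps, and the players may simulate the network without $\sigma$ in both cases.

The first player simulates $\alpha$ and path $\alpha$, and the second simulates $\beta$ and path $\beta$. Both simulate all other agents, whose in-neighbors do not depend on $I$ or $J$. As just shown, both can also compute the messages of $v_{\alpha,T}$ and $v_{\beta,T}$. They need to exchange only the messages of $\alpha$ and $\beta$ at the steps divisible by $w$.

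Both players obtain the hub's output and thereby solve disjointness. Hence
\[
2B\lfloor T/w\rfloor\ge c'm\ge\frac{c'n}{8T}.
\]
This gives $T\ge w\ge\delta/4$ and $T^2\ge c'n\delta/(64B)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:undir}]
Again let $T=T^c(n,\delta)$ and assume $T<n/8$. Put $w=\lfloor\delta/2\rfloor\ge\delta/3$ and $m=\lfloor(n-2)/T\rfloor\ge n/(2T)$. Form $m$ undirected paths $v_{j,1},\dots,v_{j,T}$. Attach the remaining agents other than $\sigma$ to the hub.

In network $\mathcal N_0$, agent $\sigma$ leaves. At step $t$ the hub is adjacent to all $v_{j,s}$ with $s\ge t$. When $w$ divides $t$, it is adjacent to everybody. The dynamic diameter is at most $2w\le\delta$.

Network $\mathcal N_j$, for $1\le j\le m$, differs in two ways. Agent $\sigma$ stays and is adjacent to $v_{j,1}$. At step $t$, the hub is never adjacent to an agent $v_{j,s}$ with $s<t$. All these graphs are connected.

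Run all the networks with the same draws. In $\mathcal N_0$, for each step divisible by $w$ and each coordinate, choose one agent that attains the maximum received by the hub, and call it a witness. There are at most $d\lfloor T/w\rfloor$ witnesses.

Suppose that path $j$ contains no witness. We claim that before step $t$, for $t=1,\dots,T+1$, all agents except $\sigma$ and $v_{j,1},\dots,v_{j,t-1}$ have the same state in $\mathcal N_0$ and $\mathcal N_j$. This holds for $t=1$. Assume it before a step $t\le T$.

Consider an agent other than $o$, $\sigma$ and $v_{j,1},\dots,v_{j,t}$. It has the same neighbors in both networks, and they send the same messages. The same is true of the hub unless $w$ divides $t$. In that case its neighbors in $\mathcal N_j$ form a subset of those in $\mathcal N_0$, send the same messages, and include all witnesses. So it receives the same maximum. This proves the claim.

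For every outcome of the draws, the hub's output in $\mathcal N_j$ therefore differs from its output in $\mathcal N_0$ for at most $d\lfloor T/w\rfloor$ indices $j$. On the other hand, each $\mathcal N_j$ is closed, so for each $j$ the two outputs differ with probability at least $0.8$. Taking expectations,
\[
d\lfloor T/w\rfloor\ge0.8\,m\ge0.4\,n/T .
\]
This gives $T\ge\delta/3$ and $T^2\ge2n\delta/(15d)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:hyp}]
(i) Call the agents other than $o$ and $\sigma$ the leaves $v_1,\dots,v_{n-2}$. In the first network $\sigma$ leaves, the graph is a star centered at $o$, and $v_t$ departs at the end of step $t$.

In the second network everybody stays. Leaf $v_s$ is adjacent to $o$ at the steps $t\le s$, and to $\sigma$ at the steps $t\ge s$. At step $t$ this graph is connected through $v_t$.

A leaf sends its last message to $o$ before it processes a message of $\sigma$ in these steps. So, with the same draws, the hub has the same state in both networks. The second network is closed, and the claim follows from reliability.

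(ii) Write $n=2m+2$, and suppose that $T=T^c(n,2)\le m/(20d)$. Split the agents other than $o$ and $\sigma$ into $m$ \emph{leaves} and $m$ \emph{spares}. In the first network $\sigma$ and the spares are absent from time $k_0$ on, and the leaves form a star around $o$. The hub's output is below $1/2$ with probability at least $0.9$.

Imagine that a spare keeps listening to the hub in this execution without being heard. Call it \emph{loud} if, at some step $t\le T$, some coordinate of its message exceeds that coordinate for every leaf.

Fix one spare, and consider the star in which it is a real additional leaf. This execution agrees with the imagined one until the spare is first loud. In it, at most $dT$ of the $m+1$ leaves are ever the unique largest leaf in a coordinate. By symmetry, the spare is loud with probability at most $dT/(m+1)\le1/20$. By Markov's inequality, with probability at least $0.9$ no more than $m/2$ spares are loud.

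In the second network everybody stays. The leaves are adjacent to $o$, and so are the spares until they are \emph{retired}. Retired spares are adjacent only to $\sigma$. At each step, first retire every spare whose message exceeds those of all leaves in some coordinate. Then join one unretired spare to $\sigma$ as well as to $o$, and retire it after the step. If there is no unretired spare, use the complete graph. All these graphs are connected.

If at most $m/2$ spares are loud, then the spares do not run out, because $T\le m/2$. The hub then receives the same maxima as in the first network. Its output is thus below $1/2$ with probability at least $0.8$ on a closed network, which contradicts reliability.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:size}]
Condition on draws of the tests for which \eqref{eq:cert} and \eqref{eq:win} hold. These have probability at least $1-\varepsilon$. They fix $s_\rho$ and are independent of the uniform numbers.

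Let $H$ be the set of agents $j$ with $(j,t)\reach(i,k)$ for some $t\ge s_\rho$, and put $\nu=|H|$. By \eqref{eq:cert} and \eqref{eq:win}, $V^-\subseteq H\subseteq V^+$. Also $V^-\subseteq V_k\subseteq V^+$. Hence $|\nu-n_k|\le|V^+\setminus V^-|$, which is at most the number of events.

Each $U_l$ is the maximum of the $\nu$ numbers loaded by the agents of $H$. So the variables $-\ln U_l$ are independent exponentials of rate $\nu$, and their sum $\Gamma$ has a gamma law of shape $M$. Therefore
\[
\mathbb E[\Gamma^{-1}]=\frac{\nu}{M-1},\qquad\mathbb E[\Gamma^{-2}]=\frac{\nu^2}{(M-1)(M-2)} .
\]
The stated mean and variance of $\hat n^i_k=(M-1)/\Gamma$ follow.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{DFG} D. Deplano, M. Franceschelli and A. Giua, ``Dynamic max-consensus and size estimation of anonymous multi-agent networks,'' arXiv:2009.03858, 2020.
\bibitem{HOT} J. M. Hendrickx, A. Olshevsky and J. N. Tsitsiklis, ``Distributed anonymous discrete function computation,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.
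\bibitem{DFG2} D. Deplano, M. Franceschelli and A. Giua, ``Dynamic max-consensus with local self-tuning,'' \emph{IFAC-PapersOnLine}, vol. 55, 2022.
\bibitem{Lippi} M. Lippi, A. Furch\`i, A. Marino and A. Gasparri, ``An adaptive distributed protocol for finite-time infimum or supremum dynamic consensus,'' \emph{IEEE Control Syst. Lett.}, vol. 7, 2023.
\bibitem{AHH} M. Abdelrahim, J. M. Hendrickx and W. P. M. H. Heemels, ``MAX-consensus in open multi-agent systems with gossip interactions,'' arXiv:1709.05793, 2017.
\bibitem{DV} G. A. Di Luna and G. Viglietta, ``Universal finite-state and self-stabilizing computation in anonymous dynamic networks,'' arXiv:2409.00688, 2024.
\bibitem{PD} G. Parzych and J. J. Daymude, ``Adaptive self-organization in anonymous dynamic networks,'' arXiv:2604.26931, 2026.
\bibitem{KLO} F. Kuhn, N. Lynch and R. Oshman, ``Distributed computation in dynamic networks,'' in \emph{Proc. STOC}, 2010.
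\bibitem{MCS} O. Michail, I. Chatzigiannakis and P. G. Spirakis, ``Causality, influence, and computation in possibly disconnected synchronous dynamic networks,'' \emph{J. Parallel Distrib. Comput.}, vol. 74, 2014.
\bibitem{KO} F. Kuhn and R. Oshman, ``The complexity of data aggregation in directed networks,'' in \emph{Proc. DISC}, 2011.
\bibitem{YZJ} H. Yu, Y. Zhao and I. Jahja, ``The cost of unknown diameter in dynamic networks,'' \emph{J. ACM}, vol. 65, 2018.
\bibitem{JYZ} I. Jahja, H. Yu and Y. Zhao, ``Some lower bounds in dynamic networks with oblivious adversaries,'' \emph{Distrib. Comput.}, vol. 33, 2020.
\bibitem{JY} I. Jahja and H. Yu, ``Sublinear algorithms in $T$-interval dynamic networks,'' in \emph{Proc. SPAA}, 2020.
\bibitem{Hou} R. Hou, I. Jahja, Y. Sun, J. Wu and H. Yu, ``Achieving sublinear complexity under constant $T$ in $T$-interval dynamic networks,'' in \emph{Proc. SPAA}, 2022.
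\bibitem{OneBit} ``From one bit to logarithmic messages: Efficient computation in anonymous dynamic networks,'' arXiv:2612.40541.
\bibitem{VPS} D. Varagnolo, G. Pillonetto and L. Schenato, ``Distributed statistical estimation of the number of nodes in sensor networks,'' in \emph{Proc. IEEE CDC}, 2010.
\bibitem{KS} B. Kalyanasundaram and G. Schnitger, ``The probabilistic communication complexity of set intersection,'' \emph{SIAM J. Discrete Math.}, vol. 5, 1992.
\bibitem{Raz} A. A. Razborov, ``On the distributional complexity of disjointness,'' \emph{Theoret. Comput. Sci.}, vol. 106, 1992.
\end{thebibliography}

\end{document}
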